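# Slope and Area: A Short Proof of the Alignment Bound for Zeroth-order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of the HiZO paper states that aligning random search directions with the gradient improves a nonconvex stationarity bound by a factor $1+\gamma$. We prove it, with the same constant, in two displayed formulas starting from the definition of smoothness. Each update lowers the objective by at least the area of a triangle, and the total area cannot exceed the initial gap. The proof uses no moments of the gradient estimator, no general quadratic upper bound, and no conditional recursion for the objective. It streamlines a classical argument, and its advantage over the shortest earlier version is modest. We also show that the theorem implies its own one-step inequality and that its constant is optimal.

## 1 Introduction

Zeroth-order methods minimize a function by probing it along sampled directions. Hebbian-informed Zeroth-order Optimization (HiZO) chooses the covariance of these directions from forward activations (Anonymous, 2027). Theorem 1 of that paper quantifies the benefit in an idealized setting, where directions have fixed length and directional derivatives are exact.

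The original proof computes two conditional moments of the gradient estimator, inserts them into the descent lemma, and sums the resulting recursion. A shorter route is known from coordinate descent and prior-guided search (Nesterov, 2012; Cheng et al., 2021). It substitutes the update into the descent lemma before conditioning, so the estimator moments never appear. Appendix A discusses this earlier work. The question for this note is:

*How much of the remaining argument does the theorem need?*

Our answer is one scalar integral and one sum. The note has two parts:

- We prove the full theorem by integrating the slope along each step and taking expectations only at the end.
- We examine what is left. A two-step instance of the theorem is exactly the one-step inequality, and a quadratic example shows that the constant cannot be lowered.

## 2 Methods

**Objective.** Let $F:\mathbb R^d\to\mathbb R$ be differentiable, with $F\ge F_{\inf}$ and

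$$\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|\qquad\text{for all }x,y,$$

where $L>0$ and the norm is Euclidean. Convexity is not assumed.

**Update.** Start from a possibly random point $\theta_0$, with $\Delta=\mathbb E F(\theta_0)-F_{\inf}<\infty$. Write $g_t=\nabla F(\theta_t)$. Step $t$ draws a direction $z_t$ with $\|z_t\|^2=d$ almost surely and sets

$$\theta_{t+1}=\theta_t-\frac{(g_t^\top z_t)\,z_t}{Ld}.\tag{1}$$

**Conditioning.** Let $\mathcal F_t$ be the history before $z_t$ is drawn, including $\theta_t$. Put $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $C_t=\mathbb E_t[z_tz_t^\top]$. Since $g_t$ is $\mathcal F_t$-measurable and $z_t$ is bounded, $\mathbb E_t(g_t^\top z_t)^2=g_t^\top C_tg_t$.

## 3 Theoretical Analysis

### 3.1 Convergence under covariance alignment

**Assumption 1 (Hebbian covariance alignment, HCA).** *For some constant $\gamma>0$, each step $t<T$ satisfies $g_t^\top C_tg_t\ge(1+\gamma)\|g_t\|^2$ almost surely.*

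**Theorem 1 (Anonymous, 2027, Theorem 1).** *Let $T\ge1$. Under HCA, the iterates (1) satisfy*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta_t)\|^2\le\frac{2Ld\Delta}{(1+\gamma)T}.\tag{2}$$

*Proof.* Choose the sign of the unit vector $u_t=\pm z_t/\sqrt d$ so that $a_t=g_t^\top u_t\ge0$. Update (1) moves a distance $a_t/L$ along $-u_t$. The downhill slope $u_t^\top\nabla F(\theta_t-su_t)$ starts at $a_t$ and is $L$-Lipschitz in $s$, so

$$F(\theta_t)-F(\theta_{t+1})\ \ge\ \int_0^{a_t/L}(a_t-Ls)\,ds\ =\ \frac{a_t^2}{2L}\ =\ \frac{(g_t^\top z_t)^2}{2Ld}.\tag{3}$$

These decreases add up to at most $F(\theta_0)-F_{\inf}$. Taking expectations and applying HCA gives

$$2Ld\Delta\ \ge\ \sum_{t<T}\mathbb E(g_t^\top z_t)^2\ =\ \sum_{t<T}\mathbb E\big[g_t^\top C_tg_t\big]\ \ge\ (1+\gamma)\sum_{t<T}\mathbb E\|g_t\|^2.\tag{4}$$

Divide by $(1+\gamma)T$. □

**Where the constant comes from.** The integral in (3) is the area of a right triangle with height $a_t$ and base $a_t/L$. This accounts for $2L$. Normalizing the direction contributes $d$, and alignment contributes $1+\gamma$.

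**Hypotheses used.** The HiZO paper also assumes that the directions have conditional mean zero and that the moments in its bounds are finite. The proof does not use the mean. Every random variable averaged in (4) is nonnegative, so the expectations are defined, and (4) itself shows that they are finite.

**Comparison with earlier proofs.** Table 1 lists the steps of each argument. The middle column is the shortest earlier route we know. It appears in Cheng et al. (2021, Section 3.1), and in Appendix F.4 of the HiZO paper once the finite-difference remainder is set to zero.

Table 1: Steps needed to derive (2) from the Lipschitz condition.

| Step | HiZO, Appendix F.3 | Shortest earlier route | This note |
|---|---|---|---|
| Integrate along a segment | Yes | Yes | Yes |
| Form a quadratic upper bound, then substitute the step | Yes | Yes | No |
| Compute the estimator's mean and second moment | Yes | No | No |
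| Derive a recursion for $\mathbb E_tF(\theta_{t+1})$ | Yes | Yes | No |
| Sum and apply alignment | Yes | Yes | Yes |

The saving over the middle column is small. The integral in (3) is the one behind the descent lemma, evaluated only for the step actually taken. A reader who takes that lemma for granted will find the two arguments about equally short. We have not found a proof by a different mechanism.

### 3.2 Why little more can be removed

The only analytic step in the proof is (3). For $\varphi(s)=F(\theta_t-su_t)$ and $a=a_t$, it reads $\varphi(0)-\varphi(a/L)\ge a^2/(2L)$. This inequality is itself a special case of the theorem.

**Proposition 1 (The theorem contains the one-step inequality).** *Let $\varphi:\mathbb R\to\mathbb R$ have an $L$-Lipschitz derivative, with $\varphi'(0)=-a\le0$. There is an instance of Theorem 1 with $d=T=2$, $\gamma=1$, and conditionally mean-zero directions in which the right side of (2) minus the left side equals*

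$$L\left(\varphi(0)-\varphi(a/L)-\frac{a^2}{2L}\right).\tag{5}$$

**Proposition 2 (The constant is optimal).** *Let $d\ge2$, $0<\gamma\le d-1$, and $p=(1+\gamma)/d$. There is an instance with $\Delta>0$ and conditionally mean-zero directions that satisfies HCA at every step and, for every $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|g_t\|^2=\big[1-(1-p)^T\big]\,\frac{2Ld\Delta}{(1+\gamma)T}.\tag{6}$$

**Interpretation.** By Proposition 1, any proof of the full theorem also establishes (3). Our proof adds only the summation (4) to that special case. This is a statement about the content of the theorem, not a formal lower bound on proof length.

In Proposition 2, the bracket tends to one as $T$ grows, so no smaller constant works for all $T$. The range of $\gamma$ covers every nontrivial case, because $(g_t^\top z_t)^2\le d\|g_t\|^2$. Appendix B proves both propositions. Neither is used to prove Theorem 1.

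## 4 Conclusions and Discussion

The alignment bound follows from a deterministic fact: along any trajectory of (1), the squared directional derivatives $(g_t^\top z_t)^2$ sum to at most $2Ld\,(F(\theta_0)-F_{\inf})$. The sampling distribution enters once, when HCA compares their expectations with the squared gradient norms.

The HiZO paper has separate results for Gaussian directions, finite differences, and minibatches, which we do not reprove. For Gaussian directions, a fixed learning rate can carry a step beyond the base of the triangle, so (3) need not hold on every sample path.

# Appendix

## A Related Work

### A.1 Descent along random directions

Inequality (3) is known. Nesterov (2012) uses it for coordinate directions. Cheng et al. (2021, Section 3.1) obtain it for arbitrary unit directions by minimizing a quadratic upper bound. Their Lemma 1 turns it into a conditional recursion, which they apply to convex objectives. Equation (41) of the HiZO paper is the same inequality with a finite-difference error term.

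For nonconvex objectives, Kozak et al. (2020, Theorem 3) prove the isotropic rate for random subspaces. The closest earlier statement we know is Lemma 1 of Parfenov et al. (2026). It bounds an alignment-weighted sum of squared gradient norms for an arbitrary direction distribution. With step size $1/L$ and HCA, it yields (2) when the starting point is deterministic and the minimum is attained.

### A.2 Classical summation and area arguments

Summing squared directional derivatives against the initial gap is the idea of Zoutendijk's theorem (Nocedal & Wright, 2006, Theorem 3.2). Comparing the area under a Lipschitz derivative with a triangle is a folklore proof of the Landau–Glaeser inequality, $f'^2\le2Lf$ for nonnegative $f$ on $\mathbb R$ with $L$-Lipschitz derivative. Section 3.1 combines these two ideas, and neither is ours.

Appendix B.1 ends a one-dimensional objective with a parabola of curvature $L$. The same device appears in the worst-case example of Abbaszadehpeivasti et al. (2021, Proposition 4).

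## B Full Derivations of the Converse and Sharpness Results

In both constructions, $\sigma_t$ is a uniform random sign independent of $\mathcal F_t$.

### B.1 Recovering the one-step inequality

*Proof of Proposition 1.* Put $\ell=a/L$ and $b=-\varphi'(\ell)$. On $[0,\ell]$ we have $\varphi'(s)\le-a+Ls\le0$, so $b\ge0$. Define $\psi$ by $\psi(0)=\varphi(0)$ and

$$\psi'(s)=\begin{cases}-a,&s\le0,\\ \varphi'(s),&0\le s\le\ell,\\ -b+L(s-\ell),&s\ge\ell.\end{cases}$$

This derivative is continuous and is $L$-Lipschitz on each piece, hence on $\mathbb R$. It is nonpositive up to $\ell+b/L$ and nonnegative afterwards. Therefore

$$\min\psi=\varphi(\ell)-\frac{b^2}{2L}.$$

Take $F(x_1,x_2)=\psi(x_1)$, $F_{\inf}=\min\psi$, $\theta_0=0$, and $z_t=(\sqrt2\,\sigma_t,0)^\top$. Then $\|z_t\|^2=2$, $\mathbb E_tz_t=0$, and $C_t=\operatorname{diag}(2,0)$. Every gradient lies along the first axis, so HCA holds with $\gamma=1$.

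Update (1) gives $\theta_1=(\ell,0)^\top$, so $\|g_0\|=a$ and $\|g_1\|=b$. For $T=2$, the left side of (2) is $(a^2+b^2)/2$. The right side is

$$L\Delta=L\big(\varphi(0)-\varphi(\ell)\big)+\frac{b^2}{2}.$$

Subtracting gives (5). □

### B.2 A quadratic example

*Proof of Proposition 2.* Take $F(\theta)=L\|\theta\|^2/2$, $F_{\inf}=0$, and a deterministic $\theta_0\ne0$. At step $t$, choose orthonormal vectors $v_t,w_t$, as measurable functions of $\theta_t$, with $\theta_t=\|\theta_t\|v_t$. Set

$$z_t=\sigma_t\sqrt d\,\big(\sqrt p\,v_t+\sqrt{1-p}\,w_t\big).$$

Then $\|z_t\|^2=d$ and $\mathbb E_tz_t=0$. Since $g_t=L\theta_t$, we have $(g_t^\top z_t)^2=dp\,\|g_t\|^2=(1+\gamma)\|g_t\|^2$. Thus HCA holds with equality.

Update (1) subtracts from $\theta_t$ its orthogonal projection onto $z_t$, so $\|\theta_{t+1}\|^2=(1-p)\|\theta_t\|^2$. Since $\|g_0\|^2=2L\Delta$, summing the geometric series gives

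$$\sum_{t=0}^{T-1}\|g_t\|^2=2L\Delta\,\frac{1-(1-p)^T}{p}.$$

Substituting $p=(1+\gamma)/d$ in the denominator and dividing by $T$ gives (6). □
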